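# The Exact-Retrieval Capacity of Structured Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modern Hopfield networks reach exponential capacity by scoring exponentially many patterns at each update. Structured Hopfield networks suggest a way around this cost, since a small dynamic program can range over exponentially many pattern associations. We determine how many of those associations can be memories. If each must be recovered exactly, in one update, from every perturbation of relative size $\kappa$, then the largest capacity of a dynamic program with $S$ operations is $\Theta(S^{\lfloor 1/(2\kappa^2)\rfloor})$. The upper bound is independent of the dimension and the patterns, and it holds for input-convex neural networks of any depth. The $k$-subsets network attains it. We then obtain exponential capacity at linear size with loopy factor graphs, and at near-linear size with inhibitory weights. As a consequence, there is a convex function on $\mathbb R^D$ that a ReLU network of size $O(D\log D)$ computes exactly, but for which every input-convex network has size $2^{\Omega(D)}$.

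## 1. Introduction

An associative memory restores a stored pattern from a corrupted query (Hopfield, 1982). Modern Hopfield networks can do so for a number of patterns exponential in the dimension $D$ (Demircigil et al., 2017), using a single update that coincides with an attention layer (Ramsauer et al., 2021). Santos et al. (2024) proved that sparse transformations make this update **exact** on a whole ball around each pattern, while capacity remains exponential. These networks, however, spend one hidden unit on each memory (Krotov & Hopfield, 2021). Their capacity is only linear in their size.

Santos et al. also introduced **structured** Hopfield networks, whose memories are sums of stored patterns. There can be exponentially many admissible sums, and the update needs only an oracle for the best one. In both of their examples the oracle can be a small dynamic program. They gave a sufficient condition for one association to be retrieved, but no capacity result. How many memories can a structured network of a given size retrieve exactly?

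We answer this question for all dynamic programs, up to a constant factor, and show two ways to do exponentially better. Our contributions are as follows.

- We prove a **sharp capacity law**. A dynamic program or input-convex network of size $S$ has $O(S^K)$ memories at relative tolerance $\kappa$, where $K=\lfloor 1/(2\kappa^2)\rfloor$. The $K$-subsets network matches this bound. For $\kappa>1/2$, structure gains at most a constant factor over a list of patterns (§3).
- We construct networks with **exponential capacity at linear or near-linear size**, still with exact retrieval in one update (§4.1, §4.2).
- We deduce **exponential lower bounds for input-convex networks** on functions that have small linear programs or small ReLU networks (§4.3).

| Network of size $S$ | Largest capacity, for fixed $\kappa<1/\sqrt2$ |
|---|---|
| List of patterns | $\Theta(S)$ |
| Dynamic program or input-convex network | $\Theta(S^{\lfloor 1/(2\kappa^2)\rfloor})$ |
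| Loopy factor graph (LP-SparseMAP) | $e^{\Theta(S)}$ if $\kappa<1/\sqrt8$; always at least $\exp(S^{1/2-o(1)})$ |
| Convex potential with negative weights allowed | $e^{\Omega(S/\log S)}$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $B(c,\epsilon)$ for a closed ball, and $e_i$ for a basis vector. The matrix $J$ replaces every entry of a vector by the mean of its entries. Inequalities between vectors are entrywise. Implied constants may depend on $\kappa$.

## 2. Background

### 2.1 Hopfield networks and exact retrieval

A convex **potential** $F:\mathbb R^D\to\mathbb R$ defines an energy and, through the concave-convex procedure, an update:
$$E(q)=\tfrac12\|q\|^2-F(q),\qquad q^{+}=\nabla F(q).$$
The networks of Ramsauer et al. (2021), Hu et al. (2023) and Santos et al. (2024) have this form. The update is constant on an open ball precisely when $F$ is affine there. One-step exact retrieval can therefore be expressed as follows.

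**Definition 1 (Capacity).** Fix $\kappa>0$ and a scale $M>0$. A vector $c$ with $\|c\|\le M$ is a **$\kappa$-memory** of $F$ if $F(q)-c^\top q$ is constant on $B(c,\kappa M)$. The **$\kappa$-capacity** of $F$ is the largest number of $\kappa$-memories at any one scale.

Thus $\kappa M$ is the perturbation radius $\epsilon$ of Santos et al. Distinct memories are at least $2\kappa M$ apart. By comparing volumes, no potential has capacity above $(1+1/\kappa)^D$. For $\kappa>1/\sqrt2$, the capacity is bounded by a constant (Rankin, 1955).

### 2.2 Structured Hopfield networks

Let the rows of $X\in\mathbb R^{N\times D}$ be the stored patterns, and let $\mathcal Y\subseteq\{0,1\}^N$ be a set of structures. Let $b\in\mathbb R^N$ hold fixed scores, such as transition scores, whose rows in $X$ may be zero. For an inverse temperature $\beta>0$, the structured update is
$$q^+=X^\top\hat y_\Omega\big(\beta(Xq+b)\big),\qquad \hat y_\Omega(\theta)=\operatorname*{argmax}_{y\in\operatorname{conv}(\mathcal Y)}\ \theta^\top y-\Omega(y).$$
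A quadratic $\Omega$ gives **SparseMAP** (Niculae et al., 2018). As in the retrieval results of Santos et al., we assume that $\Omega$ is constant on $\mathcal Y$.

An association $c=X^\top y$, with $y\in\mathcal Y$ and $\|c\|\le M$, is **retrieved with tolerance $\kappa$** if $\hat y_\Omega$ returns $y$ for every $q\in B(c,\kappa M)$. Then $y$ has the highest score in $\mathcal Y$ throughout the ball, so $c$ is a $\kappa$-memory of the **MAP potential**
$$F_{\mathcal Y}(q)=\max_{y\in\mathcal Y}\ (Xq+b)^\top y. \tag{1}$$
An upper bound on the capacity of $F_{\mathcal Y}$ therefore applies to every such regularizer and every $\beta$. It also applies to softmax over $\mathcal Y$, if retrieval means that $y$ receives most of the probability.

## 3. The Capacity of Dynamic Programming

### 3.1 Convex circuits

We use a model of computation in which every operation preserves convexity.

**Definition 2 (Convex circuit).** A convex circuit of size $S$ is a sequence of functions $g_1,\dots,g_S:\mathbb R^D\to\mathbb R$, called gates. Each gate is either an arbitrary affine function, or has the form $\psi(g_i,g_j)$ for earlier gates $g_i,g_j$. Here $\psi:\mathbb R^2\to\mathbb R$ is convex and nondecreasing in each argument, and may vary from gate to gate. The circuit computes $g_S$.

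Depth, reuse of gates and the magnitude of coefficients are unrestricted.

**Example 1 (Dynamic programs).** A recursion that computes (1) with maxima and sums is a convex circuit. Both $k$-subsets and sequential $k$-subsets have circuits of size $O(Nk)$. The model also includes the Viterbi algorithm, chart parsing, and MAP inference on factor graphs of bounded treewidth. Each binary maximum may be replaced by a smoothed one, as in Mensch & Blondel (2018).

**Example 2 (Input-convex networks).** An input-convex neural network (Amos et al., 2017) has convex nondecreasing activations. Its weights are nonnegative, except for those leaving the input. With $U$ units and $W$ connections between them, it is a convex circuit of size $O(U+W)$.

### 3.2 A sharp capacity law

Our main result, proved in App. A.1, is the following.

**Proposition 1 (Capacity of convex circuits).** *Let $0<\kappa\le1/\sqrt2$ and $K=\lfloor1/(2\kappa^2)\rfloor$. Let $t$ be the least positive integer with $2\kappa^2(K+1)(1-1/t)>1$, and put $A=t^2(1+1/\kappa)^2$. In every dimension, a potential computed by a convex circuit of size $S$ has $\kappa$-capacity less than*
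$$t\,(AS)^K .$$

The proof shows that any large set of memories contains $t$ groups with well-separated convex hulls, each holding a fraction $\Omega(1/S)$ of the set. The same then holds inside each group. Every level of this hierarchy contributes almost $2\kappa^2M^2$ to the variance of a distribution on the memories, and that variance is at most $M^2$.

The simplest structured network attains the bound (App. A.2).

**Proposition 2 (Optimality of $k$-subsets).** *With $\kappa$ and $K$ as above, and for every $N>K$, some SparseMAP network with $N$ patterns and the $K$-subsets structure retrieves all $\binom NK$ associations with tolerance $\kappa$. If $2K\kappa^2<1$, then random unit patterns in dimension $O(\log N)$ suffice with high probability. Consequently, the largest $\kappa$-capacity of a convex circuit of size $S$ is $\Theta(S^K)$.*

The capacity exponent is thus an integer, which jumps at $\kappa=1/2,\ 1/\sqrt6,\ 1/\sqrt8,\dots$ A dynamic program may range over exponentially many subsets, sequences or parse trees. However its patterns are learned, only polynomially many of them can be retrieved with a fixed tolerance.

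Proposition 1 also limits how far retrieval from a *given* set of patterns can be accelerated. Suppose $N$ patterns on a sphere have pairwise angles at least $2\varphi$. They are all $(\sin\varphi)$-memories of $\max_i x_i^\top q$. For the $60^\circ$ configurations used by Santos et al., any convex circuit for this maximum has size $\Omega(\sqrt N)$. For a fixed angle above $60^\circ$ it has size $\Omega(N)$, which matches scanning the patterns.

### 3.3 Greedy oracles

Some structures, such as spanning trees, have efficient oracles that are not dynamic programs. A perceptron argument (App. A.3) bounds their capacity as well.

**Proposition 3 (Few edge directions).** *If the edges of $\operatorname{conv}(\mathcal Y)$ are parallel to at most $L$ lines, then $F_{\mathcal Y}$ has $\kappa$-capacity at most $(2L+1)^{1/\kappa^2}$, for all $X$ and $b$.*

The edges of a matroid base polytope have directions $e_i-e_j$. Every matroid on $N$ patterns therefore has capacity at most $N^{2/\kappa^2}$.

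## 4. Exponential Capacity with Small Networks

### 4.1 Loopy factor graphs

Consider $n$ variables over a finite alphabet, and factors that each list the allowed values of some of the variables. A **codeword** is an assignment allowed by every factor. A point $y$ of the **local polytope** $\mathcal L$ consists of a distribution for each variable and a distribution on the list of each factor, with consistent marginals. We write $y_V$ for the variable distributions. The size of the network is the number of coordinates of $y$.

**LP-SparseMAP** (Niculae & Martins, 2020) gives the Hopfield update
$$q^+=X^\top\hat y_V,\qquad \hat y\in\operatorname*{argmax}_{y\in\mathcal L}\ \beta\,q^\top X^\top y_V-\tfrac12\|y_V\|^2. \tag{2}$$
This is a convex quadratic program, so it is tractable even when the factor graph has many cycles. The next result is proved in App. A.4.

**Proposition 4 (Capacity of loopy factor graphs).**

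1. *For every $\kappa<1/\sqrt8$ there are $R(\kappa)>0$ and $\beta$ with the following property. For all large $D$, a network (2) of size $O(D)$, on a factor graph of bounded degree, retrieves at least $e^{R(\kappa)D}$ associations with tolerance $\kappa$. Moreover, $R(\kappa)=(1-o(1))\log(1/\kappa)$ as $\kappa\to0$.*
2. *For every $\kappa<1/\sqrt2$, networks (2) of size at most $S$ can retrieve $\exp(S^{1/2-o(1)})$ associations with tolerance $\kappa$.*

The first part is optimal in two respects. A local polytope of size $S$ has at most $2^S$ vertices. Also, $R(\kappa)$ agrees to first order with the bound $\log(1+1/\kappa)$, which holds for networks of unlimited size.

### 4.2 Inhibitory weights

A Hopfield potential must be convex, but the intermediate steps of its computation need not be. We now allow ordinary feedforward ReLU networks with weights of either sign, and count units and connections. The proof of the following result is in App. A.5.

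**Proposition 5 (Capacity with inhibition).** *For every $\kappa<1/\sqrt2$ and all large $D$, there is a convex potential on $\mathbb R^D$ with $\kappa$-capacity $2^{\Omega(D)}$ that is computed exactly, on all of $\mathbb R^D$, by a ReLU network of size $O(D\log D)$ and depth $O(\log D)$.*

At $\kappa=0.6$, for example, negative weights raise the capacity from $\Theta(S)$ to $e^{\Omega(S/\log S)}$.

### 4.3 Lower bounds for input-convex networks

By Proposition 1, a potential with capacity $2^{\Omega(D)}$ has no convex circuit of size $2^{o(D)}$. We apply this to the potential of Proposition 5, and to the potential $\max_{y\in\mathcal L}q^\top X^\top y_V$ of Proposition 4(1).

**Corollary 1.** *There are convex piecewise-linear functions $F_1,F_2$ on $\mathbb R^D$ such that:*

- *$F_1$ is computed by a ReLU network of size $O(D\log D)$;*
- *$F_2$ is the value of a linear program of size $O(D)$ whose objective is linear in $q$;*
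- *every input-convex network computing $F_1$ or $F_2$ has size $2^{\Omega(D)}$, whatever its depth and activations.*

## 5. Related Work

The closest work is Santos et al. (2024), from which we take structured Hopfield networks and the criterion of one-step exact retrieval. Their capacity theorem and that of Hu et al. (2024) concern spherical codes whose points are all stored explicitly. Bangachev et al. (2026) study the margin and dimension needed to make every $k$-subset a top-$k$ answer. Proposition 1 instead ranges over all dynamic programs and all subfamilies of their structures.

Hillar & Tran (2018) and Chaudhuri & Fiete (2019) built small binary networks with very many robust attractors, the latter from expander codes. Their networks correct bit flips by repeated updates. Ours correct arbitrary Euclidean perturbations in a single update.

Lower bounds for dynamic programming go back to Jerrum & Snir (1982), and Fomin et al. (2016) showed that subtraction can help such circuits exponentially. That model has no averaging or smooth gates. Lafourcade & Vardy (1995) proved that good codes need exponentially large trellises, which are a special kind of convex circuit. Hertrich & Loho (2024) bound the size of input-convex networks from below by extension complexity, a method that cannot apply to functions with small linear programs. To our knowledge, both separations in Corollary 1 are new.

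Our proof of Proposition 1 draws on bottleneck counting (Haken, 1995), mistake trees (Littlestone, 1988), and the variance argument behind Rankin's bound. Proposition 3 applies the perceptron bound (Novikoff, 1962).

The constructions in §4 adapt tools from coding theory. Proposition 4 uses Tanner codes (Tanner, 1981; Sipser & Spielman, 1996) and linear programming decoding (Feldman et al., 2005). Its main estimate is a spectral bound on pseudocodewords, of the kind studied by Kelley & Sridhara (2007). Proposition 5 uses the distance amplification of Alon et al. (1992), the voting step of Guruswami & Indyk (2001), and a continuous version of the decoder of Zémor (2001).

## 6. Conclusions

Dynamic programming gives structured Hopfield networks a polynomial capacity, with exponent exactly $\lfloor1/(2\kappa^2)\rfloor$, and $k$-subsets is already an optimal structure. Loopy relaxations and inhibitory weights each make the capacity exponential.

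Our upper bounds concern exact retrieval in one update under worst-case perturbations. They do not limit approximate retrieval in general, random noise, or repeated updates. The memories in §4 are designed rather than arbitrary, and the constants there are large. Two cases remain open: the capacity of matchings, and whether Proposition 4(1) extends to all $\kappa<1/\sqrt2$.

## A. Proofs of Main Text

### A.1 Proof of Proposition 1

Let $P$ be a finite set of $\kappa$-memories at scale $M$. Replace $F(q)$ by $F(Mq)$ and $P$ by $P/M$; this does not change the circuit size. Now $P$ lies in the unit ball, the output gate is affine on $B(p,\kappa)$ for each $p\in P$, and these affine functions are distinct.

Every gate is convex, by induction. If a gate $g$ agrees with an affine function $\ell$ on $B(p,\kappa)$, we say that $p$ has **label** $\ell$ at $g$. If $g$ is not affine on that ball, $p$ is **unlabelled** at $g$.

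**Lemma 1 (Labels separate).** *Suppose $p,p'$ have different labels $\ell,\ell'$ at one gate. Then $v=\nabla\ell-\nabla\ell'$ is nonzero and*
$$v^\top(p-p')\ge2\kappa\|v\|. \tag{3}$$

*Proof.* A convex function that agrees with an affine function on a ball dominates it everywhere. Hence $\ell-\ell'\ge0$ on $B(p,\kappa)$ and $\ell-\ell'\le0$ on $B(p',\kappa)$. If $v=0$, this forces $\ell=\ell'$. So $v\ne0$, and we have $(\ell-\ell')(p)\ge\kappa\|v\|$ and $(\ell-\ell')(p')\le-\kappa\|v\|$. Subtracting gives (3). ∎

**Lemma 2 (A gate creates few labels).** *Let $g=\psi(g_i,g_j)$. For each of $g_i$ and $g_j$, prescribe either a label or the status "unlabelled". The points of $P$ that meet both prescriptions have at most $(1+1/\kappa)^2$ different labels at $g$.*

*Proof.* Let $V$ be the span of the gradients of the prescribed labels, so that $\dim V\le2$. Suppose $p$ meets the prescriptions and has label $\ell$ at $g$.

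Choose a subgradient $(\alpha_i,\alpha_j)$ of $\psi$ at $(g_i(p),g_j(p))$. Both entries are nonnegative because $\psi$ is nondecreasing. The function
$$h=g(p)+\alpha_i\big(g_i-g_i(p)\big)+\alpha_j\big(g_j-g_j(p)\big)$$
is therefore convex, and $h\le g$ with equality at $p$. On $B(p,\kappa)$, the convex function $h-\ell$ is nonpositive and vanishes at the center. It follows that it vanishes on the whole ball.

A sum of convex functions is affine on a ball only if each summand is. Thus $p$ is labelled at each input whose coefficient is positive, and $\nabla\ell\in V$.

Now take one such point for each label at $g$. By (3), their orthogonal projections onto $V$ are pairwise at least $2\kappa$ apart. These projections lie in the unit ball of $V$, so a volume comparison bounds their number by $(1+1/\kappa)^2$. ∎

**Lemma 3 (Branching).** *Let $Q\subseteq P$ with $|Q|>AS$. Then some gate has $t$ different labels, each carried by at least $|Q|/(AS)$ points of $Q$.*

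*Proof.* Call a label at a gate *common* if at least $|Q|/(AS)$ points of $Q$ carry it, and *rare* otherwise. Suppose that every gate has at most $t-1$ common labels.

Each point of $Q$ has its own label at the output gate, and that label is rare because $|Q|/(AS)>1$. Assign to each point the first gate at which it has a rare label, together with that label. This gate is not affine, since all points have the same label at an affine gate.

At each input of the assigned gate, the point is either unlabelled or has a common label. This leaves at most $t^2$ prescriptions. By Lemma 2, at most $t^2(1+1/\kappa)^2=A$ different labels are assigned at any one gate.

Thus $Q$ is covered by at most $AS$ classes, each with fewer than $|Q|/(AS)$ points. This is a contradiction. ∎

For a probability distribution on $\mathbb R^D$, call $\mathbb E\|p-\mathbb Ep\|^2$ its variance. The uniform distribution on $t$ points that are pairwise at least $2\kappa$ apart has variance
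$$\frac1{2t^2}\sum_{i,j}\|p_i-p_j\|^2\ \ge\ 2\kappa^2\Big(1-\frac1t\Big)=:\tau. \tag{4}$$

We claim that, for every integer $j\ge0$, each $Q\subseteq P$ with $|Q|\ge t(AS)^j$ supports a distribution of variance at least $(j+1)\tau$. For $j=0$, take any $t$ points, apply Lemma 1 at the output gate, and use (4).

Let $j\ge1$. Since $t\ge2$, Lemma 3 applies. It gives subsets $Q_1,\dots,Q_t$ of size at least $t(AS)^{j-1}$, corresponding to different labels at one gate. By induction, each $Q_i$ supports a distribution $\mu_i$ of variance at least $j\tau$.

The vector $v$ in (3) depends only on the two labels. Averaging (3) over $\mu_i$ and $\mu_{i'}$ therefore shows that their means are at least $2\kappa$ apart. By the law of total variance and (4), the mixture $\frac1t\sum_i\mu_i$ has variance at least $j\tau+\tau$. This proves the claim.

A distribution on the unit ball has variance at most $1$, whereas $(K+1)\tau>1$. Hence $|P|<t(AS)^K$. ∎

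### A.2 Proof of Proposition 2

Take $b=0$. Let $y$ be the indicator of a $K$-subset $I$. SparseMAP returns $y$ when $y$ maximizes the linear function with coefficients $\beta Xq-y$. This holds if
$$\beta\,q^\top(x_i-x_j)\ge1\qquad\text{for all } i\in I,\ j\notin I.$$
Since we may choose $\beta$ large, it suffices to bound $q^\top(x_i-x_j)$ below by a positive number on $B(X^\top y,\kappa M)$.

Take $D=N$ and $x_i=e_i-\mathbf 1/N$. Every association has squared norm $M^2=K(1-K/N)$. Since $2K\kappa^2\le1$,
$$q^\top(x_i-x_j)\ge1-\sqrt2\,\kappa M\ge1-\sqrt{1-K/N}>0 .$$

Now suppose that $2K\kappa^2<1$. For any fixed $\gamma>0$, independent uniform unit vectors in dimension $O(\gamma^{-2}\log N)$ satisfy $|x_i^\top x_j|\le\gamma$ for all $i\ne j$ with high probability. Taking $M^2=K+K^2\gamma$ gives
$$q^\top(x_i-x_j)\ge1-2K\gamma-\kappa M\sqrt{2+2\gamma},$$
which is positive for small $\gamma$.

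Finally, the recursion $V_{i,j}=\max\{V_{i-1,j},\,V_{i-1,j-1}+x_i^\top q\}$ computes the MAP potential with $O(NK)$ gates. Choosing $N$ proportional to $S$ gives $\Omega(S^K)$ memories. ∎

### A.3 Proof of Proposition 3

Let $c$ be a $\kappa$-memory. Some $y\in\mathcal Y$ with $X^\top y=c$ is optimal throughout $B(c,\kappa M)$. For each vertex $y'$ adjacent to $y$, the affine function $f_{y'}(q)=(Xq+b)^\top(y-y')$ is nonnegative on this ball.

Start from $z=0$. While some nonconstant $f_{y'}$ has $f_{y'}(z)\le0$, let $v$ be its normalized gradient and replace $z$ by $z+\kappa Mv$. Before the step we have $v^\top(c-z)\ge\kappa M$, so the step reduces $\|c-z\|^2$ by at least $\kappa^2M^2$. There are at most $1/\kappa^2$ steps, and each $v$ comes from a fixed set of at most $2L$ vectors.

At the final point $z$, all the $f_{y'}$ are nonnegative in a neighborhood of $z$. Hence $y$ is optimal there and $c=\nabla F_{\mathcal Y}(z)$. The sequence of steps thus determines $c$, and there are at most $(2L+1)^{1/\kappa^2}$ sequences. ∎

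### A.4 Proof of Proposition 4

Represent the alphabet by unit vectors $u_a\in\mathbb R^m$ at pairwise distance at least $2\rho$. Split $\mathbb R^D$ into $n$ blocks of dimension $m$. The pattern for variable $i$ and symbol $a$ equals $u_a$ in block $i$ and zero elsewhere. A codeword $(a_i)$ gives the association $c=(u_{a_i})_i$, of norm $M=\sqrt n$.

Fix a codeword. For $y\in\mathcal L$, put $w_i=1-y_i(a_i)$, where $y_i$ is the distribution of variable $i$.

**Lemma 4.** *Suppose that $\Delta w\le Ww$ for all $y\in\mathcal L$, where $W$ is a matrix with $\|W-J\|\le\lambda<\Delta$. Define*
$$\kappa_*^2=\rho^2\Delta\Big(1+\frac{\lambda}{\rho^2(\Delta-\lambda)}\Big)^{-1}.$$
*If $\kappa<\kappa_*$ and $2\beta\rho^2(1-\kappa/\kappa_*)>1$, then (2) retrieves $c$ with tolerance $\kappa$. Moreover, $c$ is a $\kappa$-memory of $\max_{y\in\mathcal L}q^\top X^\top y_V$.*

*Proof.* Write $x=X^\top y_V$ and $s_i=\frac12\sum_a y_i(a)\|u_{a_i}-u_a\|^2$. Then
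$$2\rho^2w\le s\le2w,\qquad c^\top(c-x)=\|s\|_1,\qquad \|c-x\|^2\le2s^\top w,$$
where the last bound is the Cauchy–Schwarz inequality in each block.

Taking the inner product of the hypothesis with $w$ gives $\|w\|^2\le\|w\|_1^2/(n(\Delta-\lambda))$. Taking it with $s$ gives
$$\Delta\,s^\top w\le\frac{\|s\|_1\|w\|_1}{n}+2\lambda\|w\|^2\le\frac{\|s\|_1^2}{2\rho^2n}\Big(1+\frac{\lambda}{\rho^2(\Delta-\lambda)}\Big).$$
Thus $\|c-x\|\le\|s\|_1/(\kappa_*M)$. For $q\in B(c,\kappa M)$ we obtain
$$q^\top(c-x)\ge(1-\kappa/\kappa_*)\|s\|_1\ge2\rho^2(1-\kappa/\kappa_*)\|w\|_1 .$$
This proves the last assertion of the lemma.

Also, $\frac12\|y_V\|^2\ge\frac12\sum_i(1-w_i)^2\ge\frac n2-\|w\|_1$. Moving from the codeword to $y$ therefore gains at most $\|w\|_1$ in the quadratic term of (2). Unless $w=0$, it loses strictly more in the linear term. ∎

We check the hypothesis using a local inequality. Suppose a factor has $d$ variables, and any two words on its list differ in at least $\delta d$ places. Let $\pi$ be the probability that this factor departs from the fixed codeword. Each of its variables has $w_i\le\pi$, and their $w_i$ sum to at least $\delta d\pi$. Hence, for each variable $i$ of the factor,
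$$\delta\,w_i\le\text{the average of $w$ over the factor}. \tag{5}$$

**Part 1.** We use the following theorem of Marcus et al. (2018). For each $d\ge3$, there are $d$-regular bipartite multigraphs with any large number of vertices per side whose biadjacency matrix $G$ satisfies $\|G/d-J\|\le2/\sqrt d$.

Put the variables on the edges of such a graph and the factors on its vertices. Let $P_L$ average over edges with the same left endpoint, and let $P_R$ do so for right endpoints. Then $\|P_LP_R-J\|=\|G/d-J\|\le2/\sqrt d$. Applying (5) on both sides gives $\delta^2w\le P_LP_Rw$.

Choose $\delta<1/2$ and $\rho<1/\sqrt2$ with $\kappa<\delta\rho$. For a large constant $d$, Lemma 4 applies with $\Delta=\delta^2$ and $\kappa_*>\kappa$.

A maximal $2\rho$-separated subset of the unit sphere in $\mathbb R^m$ has at least $(2\rho\sqrt{1-\rho^2})^{-(m-1)}$ points. Indeed, the caps of angle $2\arcsin\rho$ around its points cover the sphere, and a cap of angle $\varphi<\pi/2$ has normalized measure at most $\sin^{m-1}\varphi$. Keep at least half of these points, so that their number $\nu$ is a power of two. Choose the constant $m$ large enough that $\nu\ge d$.

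For each factor, use a Reed–Solomon code over $\mathbb F_\nu$ of length $d$ and distance $\lceil\delta d\rceil$. Each of the $2n/d$ factors imposes fewer than $\delta d$ linear constraints, so there are at least $\nu^{(1-2\delta)n}$ codewords. The network has size $O(n)$. By increasing $m$, we attain any exponent
$$R<(1-2\delta)\log\frac1{2\rho\sqrt{1-\rho^2}}.$$
Adding boundedly many unused coordinates covers all large $D$. As $\kappa\to0$, take $\delta=1/\log(1/\kappa)$ and $\rho=2\kappa/\delta$. The right side is then $(1-o(1))\log(1/\kappa)$.

**Part 2.** For large $r$, let $g=\lfloor r/\log r\rfloor$ and choose a prime $p\in[r^2,2r^2]$. Index the variables by $\mathbb F_p^r$. Use the alphabet $\mathbb F_p$ with orthonormal vectors $u_a$, so that $\rho=1/\sqrt2$. On each axis-parallel line, place a factor allowing the polynomials of degree less than $g$.

Inequality (5) holds with $\delta=1-g/p$. Averaging along all $r$ axes in turn gives $J$, so $\delta^rw\le Jw$. Since $\delta^r\ge1-1/\log r$, Lemma 4 applies with $\lambda=0$ and $\kappa_*\to1/\sqrt2$.

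Every polynomial of degree less than $g$ in each variable gives a different codeword. The logarithm of the capacity is therefore at least $g^r=r^{(1-o(1))r}$. The size is $p^{r+1}+rp^{r-1+g}=r^{(2+o(1))r}$. Taking the largest $r$ for which this is at most $S$ completes the proof. ∎

### A.5 Proof of Proposition 5

Fix $\gamma$ with $\frac14+\frac{\kappa^2}2<\gamma<\frac12$. Put $\eta=\frac12-\gamma$, $\delta=1/30$ and $\sigma=\delta^2/64$. Below, $\operatorname{clip}$ denotes truncation to $[-1,1]$.

**A piecewise-linear decoder.** By the Gilbert–Varshamov bound, for large $d_0$ there is a binary linear code $C_0\subseteq\{\pm1\}^{d_0}$ of rate at least $3/4$ and distance at least $\delta d_0$. Take $d_0$ with $2/\sqrt{d_0}\le\sigma$, and a $d_0$-regular graph with $n$ edges as in App. A.4. Let $C\subseteq\{\pm1\}^n$ consist of the edge labelings whose restriction to every vertex lies in $C_0$. Counting constraints gives $|C|\ge2^{n/2}$.

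For $v\in[-1,1]^{d_0}$, define
$$\Phi(v)=\sum_{a\in C_0}a\,\min\Big\{1,\ \Big(2-\frac{2\|v-a\|_1}{\delta d_0}\Big)_+\Big\}.$$
Words of $C_0$ are at least $2\delta d_0$ apart in $\ell_1$, so at most one term is nonzero and $\Phi(v)\in[-1,1]^{d_0}$. If $v$ differs from $a\in C_0$ in at most $\delta d_0/4$ coordinates, then $\Phi(v)=a$.

A *round* applies $\Phi$ at all left vertices and then at all right vertices. Fix $z\in C$. Let $\chi$ and $\chi'$ indicate the coordinates that differ from $z$ before and after a round, and let $\epsilon,\epsilon'$ be their means. The property of $\Phi$ just stated gives $\chi'\le(16/\delta^2)P_RP_L\chi$. Taking Euclidean norms,
$$\sqrt{\epsilon'}\le\frac{16}{\delta^2}\big(\epsilon+\sigma\sqrt\epsilon\big)\le\frac{\sqrt\epsilon}2\qquad\text{whenever }\epsilon\le\sigma^2 .$$
Thus $O(\log n)$ rounds recover $z$ exactly from any point of $[-1,1]^n$ that differs from it in at most $\sigma^2n$ coordinates.

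**The potential.** Take a second bipartite graph, between $n$ blocks and the $n$ bits of $z$. Let it have constant degree $d$ and biadjacency matrix $G$, with rows indexed by bits and $\|G/d-J\|\le\eta\sigma/2$. Write $z[i]$ for the $d$-tuple of bits adjacent to block $i$.

Give each block $2^d$ coordinates, indexed by $\{\pm1\}^d$. For $z\in C$, define $c(z)=(e_{z[i]})_{i\le n}$. These vectors are distinct and have norm $M=\sqrt n$ in dimension $D=2^dn$. For a block vector $v$, let
$$h(v)=\max\Big\{\max_av_a,\ \max_{a\ne a'}\frac{v_a+v_{a'}+1}2\Big\}.$$
Writing $q_i$ for the blocks of $q$, define the convex function
$$F(q)=\max\Big\{\sum_ih(q_i)-\gamma n,\ \max_{z\in C}c(z)^\top q\Big\}.$$
Put $\xi_i(a)=h(q_i)-q_{i,a}\ge0$ and $\Xi(z)=\sum_i\xi_i(z[i])$. Then
$$F(q)=\sum_ih(q_i)-\min\Big\{\gamma n,\ \min_{z\in C}\Xi(z)\Big\}. \tag{6}$$

**Finding the minimizer.** Block $i$ sends to its $j$th neighboring bit the vote
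$$\operatorname{clip}\Big(\max_{a:\,a_j=1}q_{i,a}-\max_{a:\,a_j=-1}q_{i,a}\Big).$$
Each bit averages its votes, divides by $\eta$, and clips. Run the decoder on the resulting vector, and call the output $\hat z(q)$.

We claim that $\hat z(q)=z$ whenever $z\in C$ and $\Xi(z)<\gamma n$. The definition of $h$ gives
$$q_{i,z[i]}-q_{i,a}\ge1-2\xi_i(z[i])\qquad\text{for all }a\ne z[i].$$
Put $\zeta_i=\min\{1,\xi_i(z[i])\}$. Each vote of block $i$, multiplied by the corresponding bit of $z$, is then at least $1-2\zeta_i$.

The vector $\zeta$ has mean less than $\frac12-\eta$ and norm at most $\sqrt n$. Hence $G\zeta/d$ exceeds $\frac12-\frac\eta2$ in at most $\sigma^2n$ coordinates. At every other bit, the average vote has the correct sign and magnitude at least $\eta$, so the clipped value equals the bit of $z$. The decoder then returns $z$, as claimed. In particular, at most one $z\in C$ has $\Xi(z)<\gamma n$.

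**Capacity.** We have $v_a\le\frac12\|v\|^2+\frac12$ and $\frac12(v_a+v_{a'})\le\frac12\|v\|^2+\frac14$ for $a\ne a'$. Hence $h(v)\le\frac12\|v\|^2+\frac34$, and so
$$\xi_i(a)\le\tfrac12\|q_i-e_a\|^2+\tfrac14 .$$
For $q\in B(c(z),\kappa M)$, this gives $\Xi(z)\le(\frac{\kappa^2}2+\frac14)n<\gamma n$. By uniqueness and (6), $F(q)=c(z)^\top q$ on this ball. The capacity is therefore at least $2^{n/2}$.

**Exact evaluation.** Let $f$ range over the vertices of the first graph, and let $\hat z_f$ be the restriction of $\hat z(q)$ to the edges at $f$. Define
$$T(q)=\sum_i\min_{a\in\{\pm1\}^d}\Big(\xi_i(a)+n\|\hat z[i]-a\|_1\Big)+n\sum_f\min_{a\in C_0}\|\hat z_f-a\|_1 .$$
If some $z\in C$ has $\Xi(z)<\gamma n$, then $\hat z=z$ and $T(q)\le\Xi(z)$.

Conversely, suppose that $T(q)<\gamma n$. Each $\ell_1$ distance selected by a minimum is then less than $1$, so each minimizing word consists of the signs of the corresponding entries of $\hat z$. It follows that $z=\operatorname{sign}(\hat z)$ belongs to $C$ and that $T(q)\ge\Xi(z)$.

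Together with (6), these two implications show that
$$F(q)=\sum_ih(q_i)-\min\{\gamma n,T(q)\}\qquad\text{for every }q\in\mathbb R^D.$$
This expression uses only affine maps, maxima, minima and absolute values, all of which ReLU units compute exactly. Each of the $O(\log n)$ decoding rounds has size $O(n)$ and constant depth, as does the rest of the computation. The network therefore has size $O(D\log D)$ and depth $O(\log D)$. Adding boundedly many unused coordinates covers all large $D$. ∎
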